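# Necessary and Sufficient Noise Conditions for Stochastic Algorithms with Non-Isolated Stationary Points

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the deterministic noise sequences for which every stochastic algorithm with a smooth, normally attracting manifold of stationary points converges to a single point at a given polynomial rate. The condition involves the noise alone and consists of finitely many explicit series: the sum of the noise, its energy, and its iterated sums up to an order which we compute exactly. This order grows exponentially with the inverse of the exponent of the rate. When no rate is prescribed we show that, already for one analytic mean field, no necessary and sufficient condition of the usual kind exists. State-dependent noise, Markovian dynamics and long-memory data are also treated.

## 1 Introduction

A stochastic algorithm can be written

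$$\theta_n=\theta_{n-1}+\gamma_nh(\theta_{n-1})+\gamma_n\eta_n, \tag{1}$$

where $h$ is the mean field, $\gamma_n$ the gain and $\eta_n$ the noise. The deterministic approach of Kushner and Clark [11] first treats $(\eta_n)$ as a fixed sequence and asks which of its properties force convergence. Probability is used only afterwards, to check these properties on almost every path.

For an isolated attracting stationary point, nothing is lost in the first step. The Kushner–Clark condition amounts to saying that the filtered noise

$$y_n=(1-\gamma_n)y_{n-1}+\gamma_n\eta_n,\qquad y_0=0, \tag{2}$$

tends to zero, and it is necessary as well as sufficient [7, 18]. The noises which give a prescribed rate are characterized in [4].

When the stationary points form a continuum $\mathcal S$, this condition only brings $\theta_n$ close to $\mathcal S$. Delyon [7] obtained convergence to a point under a geometric assumption, called (B) there, provided that $\eta_n=e_n+e'_n$ with

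$$\sum_p\gamma_p\Big(\Big|\sum_{i\ge p}\gamma_ie_i\Big|+|e'_p|+\gamma_p\Big)<\infty .$$

If $e_n$ is a martingale increment and $\gamma_n=n^{-a}$, this holds for $a>3/4$. For fields which are merely Lipschitz, the best choice of the decomposition leaves no room for improvement. Indeed $h(x,Y)=(|Y|,-Y)$ satisfies (B) and has the solution $x_n=\sum_{i\le n}\gamma_i|y_{i-1}|$; if this series converges, $y_n\to0$ and $\sum\gamma_n^2<\infty$, one can take $e'_n=y_{n-1}$. For smooth fields the condition is far from necessary.

Later work has given other sufficient conditions, mainly for gradients of analytic functions. Tadić [17] uses a pathwise condition which again requires $a>3/4$. Benaïm [2] treats gains of order $1/n$ by shadowing. Dereich and Kassing [8] reach $a>2/3$ for martingale noise. To our knowledge, no noise condition has been shown to be both necessary and sufficient for smooth fields.

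The purpose of this paper is to give such a condition when $\mathcal S$ is a normally hyperbolic manifold. Put $s_n=\gamma_1+\dots+\gamma_n$. We prove the following.

- Convergence at rate $s_n^{-\beta}$ holds for all fields, or just for all gradient fields, if and only if finitely many series built from the noise converge at this rate (theorem 1). They include its iterated sums up to order $2^k$, where $k$ is the least integer with $(2k+1)\beta\ge1$.
- For a generic field in large dimension, the convergence of one solution already forces the conditions on the iterated sums (theorem 2).
- The order $2^k$ cannot be lowered (theorem 3), and the rate cannot be dispensed with (theorem 4).

The iterated sums appear because, along $\mathcal S$, the algorithm behaves like a differential equation controlled by the noise, as in [9]. Small loops of the noise then move $\theta_n$ along Lie brackets. This mechanism is well known in control theory [12] and in the theory of rough paths [13]. Those theories assume uniform bounds of variation type, which convergence does not imply. Here we assume only bounds on the size of the sums, and this is what makes an equivalence possible.

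Several classical devices are used. The changes of variables of section 5 adapt the elimination behind Sussmann's product expansion [16]. The remainder estimate of section 6 is in the spirit of [5]. Nested commutators are used as in the Solovay–Kitaev algorithm [6], and theorem 4 is inspired by [1].

The deterministic results are stated in section 2. They are applied to random noise in section 3 and illustrated in section 4. The remaining sections contain the proofs. Singular stationary sets, which are allowed in [2, 8, 17], are not considered.

## 2 Deterministic convergence results

Throughout the paper $0<\gamma_n\le1$, $\gamma_n\to0$ and $s_n\to\infty$. We fix $\beta>0$ and set

$$\rho_n=(1+s_n)^{-\beta}.$$

For $\gamma_n=n^{-a}$ with $a<1$, $\rho_n$ is of order $n^{-\beta(1-a)}$. A sequence *converges at rate $\rho$* if its distance to its limit is $O(\rho_n)$. A sequence $(r_n)$ is *negligible* if $\sum_{i>n}|r_i|=O(\rho_n)$.

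The assumption on the field is

**(M)** *$h$ is $C^\infty$ on an open set $\mathcal O\subset\mathbf R^d$ and vanishes on a smooth submanifold $\mathcal S$. At each $x\in\mathcal S$, the number of eigenvalues of $h'(x)$ with non-zero real part equals the codimension of $\mathcal S$ at $x$.*

We call $\mathcal S$ *attracting* if these real parts are negative.

### 2.1 Additive noise

The noise is a given sequence $(\eta_n)$ in $\mathbf R^m$. It enters the algorithm through a $d\times m$ matrix $G$:

$$\theta_n=\theta_{n-1}+\gamma_nh(\theta_{n-1})+\gamma_nG\eta_n+r_n,\qquad (r_n)\text{ negligible}. \tag{3}$$

**Definition 1** *The noise is admissible for $(h,\mathcal S,G)$ if each point of $\mathcal S$ has a neighbourhood $U$ with the following property. For all large $n_0$, every solution of (3) with $r=0$, started in $U$ at time $n_0$, remains in $\mathcal O$ and converges at rate $\rho$ to a point of $\mathcal S$.*

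With $y_n$ given by (2), set

$$v_n=\gamma_ny_{n-1},\qquad S^q_n=\sum_{i_1<\dots<i_q\le n}v_{i_1}\otimes\dots\otimes v_{i_q}.$$

Note that $S_n^1=\sum_{i\le n}\gamma_i\eta_i-y_n$. For an integer $N\ge1$, our condition is

**(C$_N$)**

- *(a) the series $\sum\gamma_n\eta_n$ converges at rate $\rho$;*
- *(b) the series $\sum\gamma_n|y_{n-1}|^2$ converges at rate $\rho$;*
- *(c) $S^q_n$ converges at rate $\rho$ for $2\le q\le N$.*

**Theorem 1** *Let $k\ge0$ be the least integer such that $(2k+1)\beta\ge1$. The following are equivalent.*

1. *The noise is admissible for all $d$, all $G$, and all $h$ satisfying (M) with $\mathcal S$ attracting.*
2. *The same holds for gradient fields $h$ only.*
3. *(C$_N$) holds for every $N$.*
4. *(C$_N$) holds for $N=2^k$.*

*Suppose that these properties hold and that $h$ satisfies (M), with $\mathcal S$ attracting or not. Then every solution of (3) which has a limit point, and whose limit points all lie in $\mathcal S$, converges at rate $\rho$.*

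That the limit points lie in $\mathcal S$ is what the classical theory provides when a Lyapunov function is available ([7], theorem 2).

If $\beta\ge1$, (b) follows from (a), which is then the whole condition. For martingale noise this case occurs when $a>3/4$, the range found in [7, 17]. Order 2 is required for $1/3\le\beta<1$, order 4 for $1/5\le\beta<1/3$, order 8 for $1/7\le\beta<1/5$, and so on.

We turn to necessity for a single field. For $x\in\mathcal S$, let $P(x)$ be the projection on the tangent space of $\mathcal S$ along the image of $h'(x)$. Define vector fields on $\mathcal S$ by

$$\sigma_a(x)=P(x)Ge_a,\qquad a=1,\dots,m,$$

where $(e_a)$ is the canonical basis. They are *free up to order $N$* at $x$ if no non-zero Lie polynomial of degree at most $N$, evaluated on $\sigma_1,\dots,\sigma_m$, vanishes at $x$. This condition on the jets of the $\sigma_a$ is open, and it is dense as soon as $\dim\mathcal S$ is at least the dimension of the space of these Lie polynomials.

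**Theorem 2** *Assume (M) and (b), and let $k\ge0$ be an integer with $(2k+1)\beta>1$. Suppose that one solution of (3) converges at rate $\rho$ to a point of $\mathcal S$ where the $\sigma_a$ are free up to order $2^k$. Then (C$_{2^k}$) holds.*

### 2.2 Optimality

**Theorem 3** *Let $k\ge1$ and $(2k-1)\beta<1$. There is a noise in $\mathbf R^3$ which satisfies (C$_{2^k-1}$) but not (C$_{2^k}$). If $(2k+1)\beta<1$, the sequence $S_n^{2^k}$ even diverges.*

The pair formed by $y_n$ and its iterated sums is itself a solution of (3) for a polynomial field. In the last case, therefore, an algorithm fails to converge.

A scalar noise satisfying (a) and (b) satisfies every (C$_N$), by lemma 2 of the appendix and the identity $\prod\exp v_i=\exp S_n^1$. The noise of theorem 3 is thus a sum of three noises which are admissible for all fields. It follows that for $\beta<1$ no condition which is stable under addition can be exact.

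The next result explains why a rate is prescribed. Recall that a set of sequences is *analytic* if it is a projection of a Borel set. Every condition of the form "there is a decomposition of the noise for which countably many given series or limits converge" defines an analytic set.

**Theorem 4** *On $\mathbf R^5$ consider*

$$h(Y^1,Y^2,\lambda,\mu,x)=(-Y^1,\,-Y^2,\,0,\,Y^1,\,e^{\lambda\mu}Y^2),\qquad G\eta=(\eta^1,\eta^2,0,0,0),$$

*for which $\{Y=0\}$ is attracting. The set of noises for which every solution of (3) with $r=0$ converges is not analytic. Moreover, some noise outside this set makes all the sequences in (a), (b), (c) converge, for every $N$.*

### 2.3 State-dependent noise

We now let $G$ be a $C^\infty$ function of $\theta$. With $u_n=\gamma_n\eta_n$, the algorithm is

$$\theta_n=\theta_{n-1}+\gamma_nh(\theta_{n-1})+G(\theta_{n-1})u_n+r_n. \tag{4}$$

Admissibility is defined as before. For a real sequence $w$, define its tail and its filter by

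$$Tw_n=-\sum_{i>n}w_i,\qquad Fw_n=(1-\gamma_n)Fw_{n-1}+w_n,\quad Fw_0=0.$$

We call $w$ *regular* if $Tw_n$ exists and is $O(\rho_n)$, and $\gamma_n|Fw_{n-1}|^2$ is negligible. These are conditions (a) and (b) for $w$. They imply $Fw_n=O(\rho_n)$; see the appendix.

The *derived sequences of generation $g$* are the expressions

$$w_n=Q^1_{n-1}\cdots Q^g_{n-1}\,u^a_n,\qquad 1\le a\le m,$$

where each $Q^j$ is $Tw'$ or $Fw'$ for some derived sequence $w'$ of generation less than $j$. Generation 0 consists of the components of $u$. Each generation is finite, and is well defined if the preceding ones are regular.

**Theorem 5** *Assume that $\sum_{i\le n}|u_i|=O(s_n^\kappa)$ for some $\kappa>0$, and let $k\ge\kappa/\beta$ be an integer. The noise is admissible for all algorithms (4) satisfying (M) with $\mathcal S$ attracting if and only if the derived sequences of generations $0,\dots,k$ are regular. In that case $|u_n|^2$ is negligible, and the last assertion of theorem 1 holds for (4).*

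## 3 Application to random noise and Markovian dynamics

The next result uses only a bound on second moments. No independence, martingale property or stationarity is required.

**Theorem 6** *Let $1/2\le\alpha<a\le1$ and $\gamma_n=cn^{-a}$ for large $n$. Assume that*

$$E\Big|\sum_{n<i\le n+l}\eta_i\Big|^2\le Cl^{2\alpha}\qquad\text{for all } n,l. \tag{5}$$

*If $\beta(1-a)<a-\alpha$, the conditions of theorems 1 and 5 hold with probability one.*

For $a<1$ the rate is thus $n^{-b}$ for every $b<a-\alpha$. The exceptional null set depends neither on the field nor on the initial point. The restriction $a>\alpha$ is sharp: for fractional Gaussian noise of index $\alpha\ge a$, the sums of $\gamma_n\eta_n$ over dyadic blocks have variances bounded below, so the series diverges.

**Proof** Choose $p$ and $b$ with $\alpha<1/p$ and $\beta(1-a)<b<a-1/p$. Then $1<p<2$. Denote by $V_n(x)$ the $p$-variation of $(x_i)_{i\ge n}$.

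If $I$ is an interval contained in $(2^q,2^{q+1}]$, Abel summation and (5) show that $u_I=\sum_{i\in I}u_i$ has $L_2$ norm at most $C2^{-aq}|I|^\alpha$. Every interval is a union of dyadic intervals, at most two of each length. The $p$-variation of the partial sums of $u$ on this block is therefore at most

$$2\sum_{j=0}^q\Big(\sum_{I\text{ dyadic},\ |I|=2^j}|u_I|^p\Big)^{1/p},$$

whose expectation is $O(2^{q(1/p-a)})$. Multiplying by $2^{qb}$ and summing over $q$, we obtain $V_n(Tu)=O(n^{-b})=O(\rho_n)$ almost surely.

The rest of the argument is deterministic. Suppose that $V_n(Tw)=O(\rho_n)$, and fix $n_0$. Let $\mathcal R$ be an auxiliary random set which contains each $i>n_0$ independently with probability $\gamma_i$. Put $\tau(n)=\max(\mathcal R\cap(n_0,n])-1$, or $\tau(n)=n_0$ if this set is empty. Induction on $n$ gives

$$Fw_n=Fw_{n_0}\prod_{n_0<i\le n}(1-\gamma_i)+E_{\mathcal R}[Tw_n-Tw_{\tau(n)}].$$

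Since $\tau$ is non-decreasing, $V_{n_0}(Fw)\le|Fw_{n_0}|+2V_{n_0}(Tw)$. Jensen's inequality also gives

$$\sum_{i>n_0}\gamma_i|Fw_{i-1}|^2\le2|Fw_{n_0}|^2+2E_{\mathcal R}\sum_{i\in\mathcal R}|Tw_{i-1}-Tw_{\tau(i-1)}|^2\le2|Fw_{n_0}|^2+2V_{n_0}(Tw)^2 .$$

Hence $w$ is regular and $V_n(Fw)=O(\rho_n)$.

Young's inequality [19] states that, for $p<2$ and on any interval of indices,

$$V\Big(\sum x_{i-1}(x'_i-x'_{i-1})\Big)\le C_p\big(\sup|x|+V(x)\big)V(x'). \tag{6}$$

By induction on the generation, every derived sequence satisfies $V_n(Tw)=O(\rho_n)$ and is regular. Finally, $\sum|u_n|/(1+s_n)^2$ has finite expectation, so one may take $\kappa=2$. Theorem 5 applies, and with constant $G$ it gives property 1 of theorem 1. ∎

Consider now an algorithm with Markovian dynamics under the assumptions of theorem 4 of [7]. The proof given there uses the Poisson equation to write the noise as a sum of three terms:

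- an $L_2$-bounded martingale increment;
- the increment of an $L_2$-bounded sequence;
- a term whose $L_1$ norm is $O(\gamma_n)$.

The first two satisfy (5) with $\alpha=1/2$. The third, multiplied by $\gamma_n$, is almost surely negligible. Hence, if $\mathcal S$ is a compact manifold satisfying (M) and interior to the projection set, $\theta_n$ converges almost surely to a point for every $a\in(1/2,1]$.

## 4 Examples

### 4.1 Cyclic noise

Suppose that $\eta_n$ has bounded partial sums, as happens when finitely many centred errors are used in cyclic or reshuffled order. Let $\gamma_n=n^{-a}$ with $a<1$. The tails of $\sum\gamma_n\eta_n$ are $O(\gamma_n)$, and hence so are $y_n$ and $Tv_n$.

Let $S_n=1+S_n^1+\dots+S^N_n$. In the tensor algebra of the appendix, the increment of $S_n(1-Tv_n)$ is $-S_{n-1}v_nTv_n$, and $|v_n||Tv_n|=O(\gamma_n^3)$. So all the conditions hold if $a>1/3$, and (3) converges at rate $n^{-\min(a,\,3a-1)}$.

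The exponent $1/3$ is sharp. For $\eta_n=(-1)^n$ we have $|y_n|+|y_{n-1}|\ge\gamma_n$, so the series (b) diverges when $a\le1/3$. For the same noise entering through a state-dependent matrix, theorem 5 shows that $a>1/2$ is necessary.

### 4.2 Estimation of eigenvectors

Let $A$ be symmetric and let $A_n$ be noisy observations of $A$. The algorithm of [15] is

$$\theta_n=\frac{\theta_{n-1}+\gamma_nA_n\theta_{n-1}}{|\theta_{n-1}+\gamma_nA_n\theta_{n-1}|},$$

where the denominators are assumed not to vanish. For multiple eigenvalues, convergence is proved in [7] for martingale noise and $a>3/4$.

**Theorem 7** *Assume that $\gamma_n$ and $\eta_n=A_n-A$ satisfy the assumptions of theorem 6. Then $\theta_n$ converges almost surely to an eigenvector of $A$, whatever the multiplicities. If $a<1$, the error is $O(n^{-b})$ for every $b<a-\alpha$.*

**Proof** Choose $\lambda$ such that $B=A+\lambda I$ is positive definite. Taylor's formula puts the algorithm in the form (4) with

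$$h(x)=Bx-(x^TBx)x,\qquad G(x)u=ux-(x^Tux)x,\qquad r_n=O(\gamma_n^2+|u_n|^2).$$

This remainder is negligible. Let $\mathcal S$ be the set of unit eigenvectors. If $x\in\mathcal S$ and $Bx=\mu x$, then $h'(x)=B-\mu I-2\mu xx^T$. This matrix is symmetric and its kernel is the tangent space of $\mathcal S$, so (M) holds.

On an interval starting at $n$ on which the gains have sum at most 1, inequality (6) gives $V(\theta)\le C+C(1+V(\theta))V_n(Tu)$. Thus $V(\theta)$ is bounded for large $n$, and the partial sums of $G(\theta_{i-1})u_i$ on such intervals tend to zero. This is the Kushner–Clark condition. By theorem 2 and section 4.2 of [7], the limit points lie in $\mathcal S$. Theorems 5 and 6 conclude. ∎

## 5 Proof of theorem 1

### 5.1 Elimination of the noise

**Proposition 1** *Consider (4) under (M). Assume that the derived sequences of generations $0,\dots,k$ are regular, and that for some negligible sequence $\omega$*

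$$|r_n|+|u_n|^2+\rho_n^{k+1}|u_n|\le\omega_n .$$

*Then the last assertion of theorem 1 holds. If $\mathcal S$ is attracting, the property of definition 1 holds for all such remainders $r$.*

The proof uses (4) only for large $n$ and for $\theta_{n-1}$ near a given point $\theta^*\in\mathcal S$.

**Proof**

*Step 1: Coordinates.* Take local coordinates $(x,Y)$ centred at $\theta^*$ in which $\mathcal S=\{Y=0\}$. The field reads $(B(x)Y,A(x)Y)+O(|Y|^2)$, and (M) says that $A(x)$ has no eigenvalue on the imaginary axis. Replace $x$ by $x-B(x)A(x)^{-1}Y$. In the new coordinates $z=(x,Y)$ the field is

$$\big(O(|Y|^2),\ AY+O(|z||Y|)\big),\qquad A=A(0). \tag{7}$$

Let $f_n$ be the sum of $|Fw_n|$ over generations $0,\dots,k$. Then $f_n=O(\rho_n)$ and $\gamma_nf_{n-1}^2$ is negligible. We say that a sequence $z_n=(x_n,Y_n)$ satisfies $(E_g)$ if, for $n$ large and $\theta_{n-1}$ close to $\theta^*$,

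$$z_n-z_{n-1}=\sum_w\varphi_w(z)w_n+\gamma_n\Big(O(|Y|^2+f^2),\ AY+O\big((|z|+\rho)|Y|+f\big)\Big)+O(\omega_n).$$

Here the sum runs over generations $g,\dots,k$, the $\varphi_w$ are smooth, and $z,Y,f,\rho$ on the right are taken at time $n-1$. We call the second term the drift. By Taylor's formula, the coordinates of $\theta_n$ satisfy $(E_0)$.

*Step 2: From $(E_g)$ to $(E_{g+1})$.* For $w$ of generation exactly $g$, write $\varphi_w=\varphi^0_w+\varphi^1_w$, where $\varphi_w^0(x,Y)=(\varphi_w^x(x,0),0)$. Thus $\varphi_w^0$ depends only on $x$, and the $x$-component of $\varphi_w^1$ is $O(|Y|)$. Summing over these $w$, set

$$z'_n=z_n-\sum_w\big(\varphi^0_w(z_n)Tw_n+\varphi^1_w(z_n)Fw_n\big). \tag{8}$$

Then $z'=z+O(\rho)$ and $Y'=Y+O(f)$.

Any product of two increments of $z$, $Tw$ or $Fw$ is $O(\gamma_n(|Y|^2+f^2)+\omega_n)$, which is an allowed error. Up to such errors, and with $\Delta z=z_n-z_{n-1}$, the increment of $z'$ is

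$$\Delta z-\sum_w\varphi_w(z)w_n+\gamma_n\sum_w\varphi_w^1(z)Fw-\sum_w\big(Tw\;D\varphi^0_w(z)+Fw\;D\varphi_w^1(z)\big)\Delta z .$$

The second term cancels generation $g$. The third is $\gamma_n(O(|Y|f),O(f))$, which is allowed. In the fourth we substitute $(E_g)$ for $\Delta z$.

- The drift contributes $\gamma_nO(|Y|^2+f^2)$. Indeed $D\varphi_w^0$ sees only its $x$-component, and $D\varphi_w^1$ is multiplied by $Fw$.
- A sequence $w'$ of generation $g'\ge g$ contributes multiples of $Tw_{n-1}w'_n$ and $Fw_{n-1}w'_n$. These are derived sequences of generation $g'+1$.

It remains to express the coefficients in terms of $z'$. By (8) and the inverse function theorem, $z$ is a smooth function of $z'$ and of the $Tw,Fw$ of generation $g$. Expand each coefficient to order $k$ in these last variables. Each factor raises the generation by one. The terms of generation greater than $k$ and the Taylor remainders are $O(\rho_n^{k+1}|u_n|)$. Hence $z'$ satisfies $(E_{g+1})$.

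*Step 3: Conclusion.* After $k+1$ steps we have a sequence, still written $(x_n,Y_n)$, which is within $O(\rho_n)$ of the coordinates of $\theta_n$ and satisfies $(E_{k+1})$, where the sum is empty. Let $U$ be a small ball around $\theta^*$, and suppose that $\theta_n\in U$ for $n_0\le n<n_1$, with $n_0$ large. Lemma 1(i) and the equation for $x$ give

$$|x_{n_1}-x_{n_0}|\le C\big(|Y_{n_0}|^2+|Y_{n_1}|^2+\rho_{n_0}\big). \tag{9}$$

If $\mathcal S$ is attracting, the same lemma gives $|Y_{n_1}|^2\le C(|Y_{n_0}|^2+\rho_{n_0})$. A solution started late and close enough to $\theta^*$ therefore never leaves $U$.

Suppose instead that $\theta^*$ is a limit point and that all limit points lie in $\mathcal S$. Let $n_0\to\infty$ with $\theta_{n_0}\to\theta^*$. If the exit times $n_1$ were all finite, the points $\theta_{n_1}$ would accumulate only on $\mathcal S\cap\partial U$, because the increments tend to zero. Then $Y_{n_1}\to0$, and (9) would give $\theta_{n_1}\to\theta^*$, a contradiction.

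In both cases the solution eventually stays in $U$. By lemma 1(ii), $Y_n=O(\rho_n)$ and $\gamma_n|Y_{n-1}|^2$ is negligible. The increments of $x_n$ are then negligible, and $\theta_n$ converges at rate $\rho$. ∎

### 5.2 Sufficiency

Assume (C$_{2^k}$). By (a), $y_n=O(\rho_n)$. Near any point of $\mathcal S$, the sequence $\theta'_n=\theta_n-Gy_n$ satisfies

$$\theta'_n=\theta'_{n-1}+\gamma_nh(\theta'_{n-1})+\big(I+h'(\theta'_{n-1})\big)Gv_n+r_n+O(\gamma_n|y_{n-1}|^2). \tag{10}$$

This has the form (4) with $u=v$, and we check the assumptions of proposition 1. By (b), the last term of (10) and $|v_n|^2$ are negligible. Since $(2k+1)\beta\ge1$,

$$\sum_{i>n}\rho_i^{k+1}|v_i|\le\Big(\sum_{i>n}\gamma_i\rho_i^{2k+2}\Big)^{1/2}\Big(\sum_{i>n}\gamma_i|y_{i-1}|^2\Big)^{1/2}=O(\rho_n).$$

Let $w$ be derived from $v$, of generation $g\le k$, and assume that the earlier generations are regular. Since $|w_n|\le C\gamma_n|y_{n-1}|$, lemma 1 shows that $\gamma_n|Fw_{n-1}|^2$ is negligible. It remains to prove that $\sum w_n$ converges at rate $\rho$.

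If one of the factors of $w$ is a filter $Fw'$, then $|w_n|\le C\gamma_n(|Fw'_{n-1}|^2+|y_{n-1}|^2)$, and $w$ is negligible. Otherwise give the weight $2^j$ to $Tw'$ when $w'$ has generation $j<g$, and the weight $2^g$ to $\sum_{i\le n}w_i$. A derived sequence of generation $j\le g$ is then either negligible, or a component of $v$ multiplied by a monomial of weight at most $1+2+\dots+2^{j-1}<2^j$.

Let $\Xi_n$ be the row vector formed by $\sum_{i\le n}w_i$ and by all monomials of weight less than $2^g$ in the $Tw'_n$, including the constant 1. These monomials are bounded, so

$$\Xi_n=\Xi_{n-1}\Big(I+\sum_av_n^aB_a\Big)+\text{a negligible term},$$

with constant matrices $B_a$. The linear part of the increment of each coordinate involves only coordinates of smaller weight. Hence any product of more than $2^g$ of the $B_a$ vanishes.

The unipotent matrix $\Phi_n=\prod_{i\le n}(I+\sum_av_i^aB_a)$ is therefore an affine function of $S^1_n,\dots,S_n^{2^g}$. Both $\Phi_n$ and its inverse converge at rate $\rho$. As $\Xi_n\Phi_n^{-1}$ has negligible increments, $\Xi_n$ converges at rate $\rho$, and $w$ is regular.

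Proposition 1 now gives property 1 and the last assertion of the theorem.

### 5.3 Necessity

The implications $1\Rightarrow2$ and $3\Rightarrow4$ are trivial. We prove $2\Rightarrow3$, using theorem 2, whose proof does not depend on this subsection.

The choice $h=0$, $G=I$ gives (a). Next take $h=-\nabla(e^x|Y|^2/2)$ on $\mathbf R\times\mathbf R^m$, with the noise acting on $Y$. Some solution converges at rate $\rho$, and the increments of $x$ are $-\gamma_ne^{x_{n-1}}|Y_{n-1}|^2/2$. Thus $\gamma_n|Y_{n-1}|^2$ is negligible. The difference $D=y-Y$ satisfies

$$D_n=(1-\gamma_n)D_{n-1}+\gamma_n(e^{x_{n-1}}-1)Y_{n-1},$$

and lemma 1 gives (b).

By theorem 2, it now suffices to find, for each $N$, a gradient field for which the $\sigma_a$ are everywhere free up to order $N$. Let $\mathcal G$ be the set of elements of $\mathcal T_N$ with scalar part 1 (see the appendix), and let $M(z)\in\mathbf R^m$ be the part of degree one of $z$. The fields $\sigma_a(z)=ze_a$ are free up to order $N$, because a Lie polynomial $L$ evaluates to $zL$. For the Riemannian metric

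$$|\xi|_z^2=|dM(\xi)|^2+\Big|\xi-\sum_adM^a(\xi)\,\sigma_a(z)\Big|^2,$$

the field $\sigma_a$ is the gradient of $M^a$.

By Nash's theorem [14], every smooth Riemannian manifold has a smooth isometric embedding in a Euclidean space. Let $\Psi$ be such an embedding of a ball of $\mathcal G$ for the metric $|\xi|_z^2-|dM(\xi)|^2/4$. Then $(M/2,\Psi)$ is an isometric embedding for $|\xi|_z^2$. Let $\mathcal S$ be its image, and take

$$h=-\tfrac12\nabla\,d(\cdot,\mathcal S)^2,\qquad G\eta=(2\eta,0)$$

on a tubular neighbourhood. The manifold $\mathcal S$ is attracting and $P$ is the orthogonal projection. Hence $PGe_a$ is the gradient of $M^a$, that is, $\sigma_a$. ∎

## 6 Proof of theorem 2

*Step 1: The equation on $\mathcal S$.* Let $\theta^*$ be the limit. The sequence $D=Gy-(\theta-\theta^*)$ satisfies $D_n=(1-\gamma_n)D_{n-1}+\gamma_nO(\rho_n)-r_n$, so it is $O(\rho_n)$ by lemma 1. Freeness implies that $G$ is injective. Hence $y_n=O(\rho_n)$ and $v_n=o(\rho_n)$.

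Write (10) in the coordinates (7). Lemma 1, with $f_n=C|y_n|$, shows that $\gamma_n|Y_{n-1}|^2$ is negligible. On $\mathcal S$, taking the $x$-component of a vector amounts to applying $P$, and $Ph'=0$. Therefore

$$x_n-x_{n-1}=\sum_a\sigma_a(x_{n-1})v_n^a+r'_n,\qquad r'\text{ negligible},\quad x_n=O(\rho_n).$$

*Step 2: Remainders.* Let $N=2^k$. For an interval $I=(n,n']$ put $Z_I=\prod_{i\in I}\exp v_i\in\mathcal T_N$. Its coordinates $Z_I^w$ are indexed by words $w=a_1\dots a_q$. Let $\sigma_w$ be the differential operator $\sigma_{a_1}\cdots\sigma_{a_q}$. For a smooth function $\phi$ and $0\le p\le N$ define

$$R^p_I(\phi)=\phi(x_{n'})-\sum_{|w|\le p}\sigma_w\phi(x_n)Z_I^w .$$

If the interval $J$ follows $I$, then $Z_{I\cup J}=Z_IZ_J$, and consequently

$$R^p_{I\cup J}(\phi)-R_I^p(\phi)-R^p_J(\phi)=\sum_{1\le|w|\le p}R_I^{p-|w|}(\sigma_w\phi)\,Z_J^w. \tag{11}$$

Consider the block of indices $\{n:t<s_n\le2t\}$. Put $\rho=t^{-\beta}$ and $\delta=K\rho$, where $K\ge1$ will be chosen later. Let $\mathcal B$ be the longest initial segment of the block such that $|Z_I-1|\le\delta$ for all intervals $I\subset\mathcal B$. On $\mathcal B$ we then have $|R_I^p(\phi)|\le C\delta$. Here and below, the constants may depend on $\phi$, but not on $K$ once $t$ is large. Set

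$$\ell(I)=\sum_{i\in I}|v_i|,\qquad \omega(I)=\sum_{i\in I}(|r_i'|+|v_i|^2),\qquad \mu_j(I)=(\delta\log t)^j\ell(I)+\omega(I).$$

By (b), $\ell(\mathcal B)\le C\sqrt{t\rho}$ and $\omega(\mathcal B)\le C\rho$. We claim that, for $0\le j\le k+1$ and $I\subset\mathcal B$,

$$|R^p_I(\phi)|\le C\mu_j(I)\ \text{ if } p\ge\lfloor2^{j-1}\rfloor,\qquad |Z_I^w|\le C\mu_j(I)\ \text{ if }|w|>2^{j-1}. \tag{12}$$

For $j=0$ this follows by summing increments. Assume (12) for some $j\le k$, and let $p\ge2^j$. In each term on the right of (11), at least one factor is covered by (12), and the other is $O(\delta)$. The left side of (11) is thus at most $C\delta\mu_j(I\cup J)$. The same bound holds for $Z^w_{I\cup J}-Z^w_I-Z^w_J$ when $|w|>2^j$.

Any interval can be cut into a single index and two intervals, on each of which $\ell$ is at most half as large. After $O(\log t)$ rounds of this operation, every piece of $I$ is a single index or satisfies $\ell\le\rho^{k+1}$. On these pieces $R^p$ and $Z^w$ are $O(\rho^{k+1}\ell+\omega)$, by Taylor's formula, since $p\ge1$ and $|w|\ge2$. Each round costs at most $C\delta\mu_j(I)$, because $\mu_j$ is additive. The total is $O(\mu_{j+1}(I))$, which proves the claim.

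*Step 3: Conclusion.* Take $j=k+1$ and $p=N$ in (12). Since $(2k+1)\beta>1$,

$$(\delta\log t)^{k+1}\sqrt{t\rho}=o(\rho),$$

and so $|R_I^N(\phi)|\le C\rho$. For the coordinate functions $\phi$ this gives

$$\Big|\sum_{1\le|w|\le N}\sigma_w\phi(x_n)Z^w_I\Big|\le C\rho .$$

Now $Z_I-1=\log Z_I+O(\delta^2)$, and $\log Z_I$ is a Lie polynomial. Freeness holds uniformly near $\theta^*$, so $|Z_I-1|\le C\rho$ with $C$ independent of $K$.

Choose $K\ge2C$. As $v_n=o(\rho_n)$, the segment $\mathcal B$ could be extended by one index unless it is the whole block. Thus $|Z_I-1|=O(t^{-\beta})$ on the whole block. Multiplying over the blocks $t=2^q$ shows that $\prod_{i\le n}\exp v_i$ converges at rate $\rho$. By lemma 2 so do $S_n^1,\dots,S_n^N$. Finally, (a) follows from $\sum_{i\le n}\gamma_i\eta_i=S_n^1+y_n$. ∎

## 7 Proof of theorems 3 and 4

Any sequence $(v_n)$ with $v_1=0$ determines a noise, through $y_{n-1}=v_n/\gamma_n$ and (2). It is therefore enough to construct $v$.

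### 7.1 Proof of theorem 3

We work in $\mathcal T_N$ with $m=3$ and $N=2^k$, taking upper indices modulo 3. Define

$$L_0^a=e_a,\qquad L^a_{j+1}=[L_j^{a+1},L_j^{a+2}].$$

The Lie polynomial $L^a_j$ has degree $2^j$. It is not zero, since it evaluates to $e_a$ when the bracket is the vector product of $\mathbf R^3$.

Let $1/\delta$ be an integer. For $j\le k$ we construct paths $\Gamma_j^a$ of length $4^j\delta^{1-j}$ with two properties:

- the signature of every sub-path is $1+O(\delta)$;
- the signature of the whole path is $1+\delta L_j^a$ plus terms of degree greater than $2^j$.

Let $\Gamma_0^a$ be the segment $\delta e_a$. Given $\Gamma_j^{a+1}$ and $\Gamma_j^{a+2}$, with signatures $g$ and $g'$, concatenate them and their reverses so as to obtain the signature

$$gg'g^{-1}g'^{-1}=1+(gg'-g'g)g^{-1}g'^{-1}.$$

This is $1+O(\delta^2)$, and its lowest non-constant term is $\delta^2L_{j+1}^a$. Repeating this path $1/\delta$ times gives $\Gamma^a_{j+1}$. In particular, the signature of $\Gamma^1_k$ is exactly $1+\delta L_k^1$.

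Define a path $X$ which is constant on $[0,1]$. For $t=2^q$, $q\ge0$, put

$$\delta=1/\lceil t^\beta\rceil,\qquad K=\lceil t^{(1-(2k-1)\beta)/2}\rceil,$$

and let $X$ run through $K$ copies of $\Gamma_k^1$ at constant speed during $[t,2t]$. This speed is $O(t^{-(1+\beta)/2})$. Set $v_n=X(s_n)-X(s_{n-1})$. Then $y_n=O(s_n^{-(1+\beta)/2})$. This gives (b), and also $y_n=O(\rho_n)$ because $\beta<1$.

The terms of degree less than $N$ in the signature of $X$ on $[0,s_n]$ converge at rate $\rho$. Between $t$ and $2t$, the term of degree $N$ increases by $K\delta L_k^1$. Here $K\to\infty$, and $K\delta\to\infty$ if $(2k+1)\beta<1$.

The signature of $X$ on $[s_{n-1},s_n]$ is $1+v_n+O(\gamma_n^2s_n^{-1-\beta})$, and this error is negligible. Lemma 2, applied in $\mathcal T_{N-1}$ and in $\mathcal T_N$, transfers these conclusions to $S_n$. ∎

### 7.2 Proof of theorem 4

Upper indices on $v$ and $M$ denote components. Suppose that $y_n\to0$ and that $M_n=\sum_{i\le n}v_i$ converges. For any solution, $\gamma_nY_{n-1}-v_n$ is absolutely summable, so $\mu_n-M_n^1$ has bounded variation. By Abel's test, all solutions converge if and only if

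$$\sum_ne^{\lambda M^1_{n-1}}v^2_n\quad\text{converges for every }\lambda\in\mathbf R. \tag{13}$$

*Step 1: Coding trees.* Let $t_1,t_2,\dots$ enumerate the finite sequences of integers. To each such sequence $t$ attach a continuous function $\phi_t:\mathbf R\to[0,1]$, supported in $[1,2]$ and equal to 1 on a non-trivial closed interval $I_t$. We require that the functions attached to the immediate successors of $t$ have disjoint supports contained in $I_t$.

For each $\lambda$, the sequences $t$ with $\phi_t(\lambda)\ne0$ form a chain. Hence a tree $\tau$ has no infinite branch if and only if $\phi_{t_j}(\lambda)1_{t_j\in\tau}\to0$ for every $\lambda$.

*Step 2: One loop for each $j$.* Approximate $\phi_{t_j}$ on $[-j,j]$, with error less than $2^{-j}$, by a polynomial divisible by $\lambda^j$. Let $D$ be its degree. Replace $\lambda$ by $(e^{\lambda\epsilon}-1)/\epsilon$, with $\epsilon$ so small that the error bound is kept and $D\epsilon<2^{-j}$. We obtain a function $\sum_{l=0}^Dc_le^{\lambda l\epsilon}$ with $\sum_lc_ll^i=0$ for $0\le i<j$.

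Consider the following plane path starting at the origin. For $l=0,\dots,D$ it moves horizontally to the abscissa $l\epsilon$, then vertically by $c_l/K$. It ends by returning horizontally to the origin. Along this loop,

$$\int e^{\lambda X^1}dX^2=\frac1K\sum_lc_le^{\lambda l\epsilon}.$$

Its signature in $\mathcal T_j$ is $1+O(K^{-2})$ as $K\to\infty$. Indeed, the non-empty words without the letter 2 give zero, and those containing it once give multiples of the vanishing moments.

Let $\Gamma_j$ consist of $K$ copies of this loop, followed by the same path run backwards. Its total integral is 0 and its signature is 1. For $K$ large, it has two further properties:

- the signatures of its initial segments in $\mathcal T_j$ are $1+O(2^{-j})$;
- for $|\lambda|\le j$, the largest absolute value of the integral over an initial segment is $\phi_{t_j}(\lambda)+O(2^{-j})$.

*Step 3: The noise.* Assign to the loops $\Gamma_j$ consecutive blocks of indices $n\ge2$. Cut $\Gamma_j$ into horizontal or vertical increments $v_n$ with

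$$|v_n|\le\gamma_n2^{-j}/(1+\text{length of }\Gamma_j).$$

This is possible because $\sum\gamma_n=\infty$. Given a tree $\tau$, replace $v$ by zero on the blocks with $t_j\notin\tau$.

For every $\tau$ we have $y_n\to0$ and $\sum\gamma_n|y_{n-1}|^2<\infty$, and all the $S_n^q$ converge by lemma 2. The partial sums in (13) are exactly the integrals of step 2. So (13) holds if and only if $\tau$ has no infinite branch.

The noise depends continuously on $\tau$ for the product topologies, and the set of trees without an infinite branch is not analytic ([10], section 27). This proves the first assertion. Any tree with an infinite branch gives the second. ∎

## 8 Proof of theorem 5

Suppose that generations $0,\dots,k$ are regular. Since $k\ge1$, the identity

$$\sum_{i>n}(u_i^a)^2=-(Tu_n^a)^2-2\sum_{i>n}Tu^a_{i-1}\,u_i^a$$

shows that $|u_n|^2$ is negligible. Summing over the blocks $2^q<s_n\le2^{q+1}$ and using $k\beta\ge\kappa$, we see that $\rho_n^{k+1}|u_n|$ is negligible too. Proposition 1 applies.

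Conversely, assume admissibility. Let $w$ have generation $g$, the earlier generations being regular. The sequences $Tw'$ and $Fw'$ of these generations tend to zero and form a solution of a polynomial algorithm (4). Add three coordinates

$$x_n=x_{n-1}+w_n,\qquad Y_n=(1-\gamma_n)Y_{n-1}+w_n,\qquad x'_n=x'_{n-1}+\gamma_nY_{n-1}^2,$$

started from zero at a late time. The manifold on which $Y$ and all the filters vanish is attracting, so this solution converges at rate $\rho$. Since $Fw_n-Y_n=O(e^{-s_n})$, the sequence $w$ is regular. ∎

## 9 Appendix

**Lemma 1** *Let $A$ be a matrix with no eigenvalue on the imaginary axis. There are $c_0,C>0$ such that the following holds for $n_0$ large. Assume that, for $n_0<n\le n_1$,*

$$|Y_n-Y_{n-1}-\gamma_nAY_{n-1}|\le\gamma_n(c_0|Y_{n-1}|+f_{n-1})+\omega_n .$$

*(i) If $|Y_n|\le1$ and $\omega_n\le1$ throughout, then, with sums over $n_0<n\le n_1$,*

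$$\sum\gamma_n|Y_{n-1}|^2\le C\Big(|Y_{n_0}|^2+|Y_{n_1}|^2+\sum(\gamma_nf_{n-1}^2+\omega_n)\Big).$$

*If $A$ is stable, the term $|Y_{n_1}|^2$ may be moved to the left side.*

*(ii) Suppose that $n_1=\infty$, $f_n=O(\rho_n)$, $\omega$ is negligible, and either $Y$ is bounded or $A$ is stable. Then $Y_n=O(\rho_n)$. If $\gamma_nf_{n-1}^2$ is negligible, so is $\gamma_n|Y_{n-1}|^2$.*

**Proof** Let $a_n$ and $b_n$ be the norms of the stable and unstable parts of $Y_n$, for a Euclidean norm adapted to $A$. For some $c>0$,

$$a_n\le(1-c\gamma_n)a_{n-1}+E_n,\qquad b_n\ge(1+c\gamma_n)b_{n-1}-E_n,$$

where $E_n$ is a constant multiple of the right side of the assumption. If $c_0$ is small, the increment of $a^2-b^2$ is at most

$$-\tfrac c2\gamma_n(a_{n-1}^2+b_{n-1}^2)+C(\gamma_nf_{n-1}^2+\omega_n).$$

Summation gives (i).

For (ii), consider a real sequence satisfying

$$D_n\le(1\mp c'\gamma_n)D_{n-1}+C(\gamma_n\rho_n+\omega_n).$$

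Adding $C\sum_{i>n}\omega_i$ to $D_n$ removes the term $\omega_n$. With the upper sign, a bound $D_n\le C'\rho_n$ propagates when $C'$ is large, because $\rho_{n-1}/\rho_n=1+o(\gamma_n)$. With the lower sign and $D$ bounded, we have $D_n\ge-C'\rho_n$, since otherwise $D_n\to-\infty$.

The sequence $D=a-b$ satisfies both inequalities with $c'=c/2$. Hence $b=a+O(\rho)$ if $Y$ is bounded, while $b=0$ if $A$ is stable. In both cases $a$ satisfies the inequality with the upper sign, so $Y_n=O(\rho_n)$. The last statement follows from (i). ∎

Applied to $Y=Fw-Tw$ with $A=-1$, the lemma shows that $Tw_n=O(\rho_n)$ implies $Fw_n=O(\rho_n)$.

Let $\mathcal T_N=\bigoplus_{q=0}^N(\mathbf R^m)^{\otimes q}$ be the tensor algebra in which terms of degree greater than $N$ are set to zero. Its elements with scalar part 1 form a group, and inversion is polynomial. The element $S_n=1+S^1_n+\dots+S_n^N$ satisfies $S_n=S_{n-1}(1+v_n)$.

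The *signature* of a Lipschitz path is the element of this group formed by its iterated integrals. We use the following facts from [3]. The signature is multiplicative under concatenation, reversing a path inverts it, a segment $v$ has signature $\exp v$, and the logarithm of a signature is a Lie polynomial.

**Lemma 2** *Let $z_n=z_{n-1}(1+v_n+r_n)$ in this group. If $r$ is negligible, then $z_n$ converges at rate $\rho$ if and only if $S_n$ does. If $r$ is absolutely summable, then $z_n$ converges if and only if $S_n$ does.*

**Proof** We have $z_nS_n^{-1}=z_{n-1}S_{n-1}^{-1}(1+S_{n-1}r_nS_n^{-1})$. If $S_n$ converges, the last factor is $1+O(|r_n|)$. Then $z_nS_n^{-1}$ converges, with error $O(\sum_{i>n}|r_i|)$. The roles of $z$ and $S$ can be exchanged. ∎
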